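# The worst-case cost of proximal Langevin sampling: sharp total variation bounds for MYULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Yosida unadjusted Langevin algorithm (MYULA) of Durmus, Moulines and Pereyra samples from log-concave densities $\pi\propto e^{-f-g}$, where $f$ is smooth and $g$ is an arbitrary lower semicontinuous convex function. We determine, up to logarithmic factors, its worst-case total variation error on this whole class, without strong convexity, Lipschitz continuity of $g$ or bounded support. Let $\lambda$ be the smoothing parameter and $\gamma$ the step size. For a suitably normalised model in dimension $d$, the error is of order
$$d\sqrt\lambda+(\gamma/\lambda)^2(d\sqrt\lambda)^{1/2}.$$
Consequently $\tilde O(d^2\varepsilon^{-9/4})$ iterations from a warm start give precision $\varepsilon$ with respect to the non-smooth target, and neither exponent can be improved. The upper bound rests on a second-order cancellation that requires only a Lipschitz gradient. The lower bound uses a convex potential along whose boundary layer the discretised chain drifts.

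## 1. Introduction

Posterior distributions in imaging are often log-concave and non-smooth, because they involve sparsity penalties or convex constraints. Durmus, Moulines and Pereyra [DMP] proposed to sample from them by replacing the non-smooth term with its Moreau-Yosida envelope and running the unadjusted Langevin algorithm. Their main theorem gives a total variation guarantee after $\tilde O(d^5\varepsilon^{-2})$ iterations. This count holds for a fixed smoothing parameter and, as noted in [XZ1], should be read as a guarantee for the smoothed target. To approach the posterior itself the smoothing parameter must tend to zero, which forces smaller steps.

Later work has balanced the two errors for particular models. For distributions on a convex body, Brosse, Durmus, Moulines and Pereyra [BDMP] obtained $\tilde O(d^5\varepsilon^{-6})$ iterations in total variation. For strongly convex $f$ and globally Lipschitz $g$, Xin and Zhang [XZ1, XZ2, XZ3] reached $\tilde O(\varepsilon^{-1})$ iterations in Wasserstein distance. Their constants are polynomial in the Lipschitz constant of $g$, so constraints are excluded.

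This paper treats the full class of models for which MYULA was designed. We prove a non-asymptotic bound on the distance to the non-smooth target, and a matching lower bound. Together they identify the worst-case complexity $d^2\varepsilon^{-9/4}$ and the parameters that attain it.

Section 2 describes the models and the algorithm. Section 3 states the results, derives the choice of parameters and discusses related work. Section 4 concludes, and Appendices A to C contain the proofs.

## 2. Log-concave models and Langevin computation

### 2.1. Notations and conventions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathrm B(x,r)$ for a closed ball, and $\|\mu-\nu\|_{\rm TV}=\sup_{|\varphi|\le1}|\mu(\varphi)-\nu(\varphi)|$. The Poincaré constant $C_P(\nu)$ is the least $T$ such that $\operatorname{Var}_\nu\varphi\le T\nu(|\nabla\varphi|^2)$ for all smooth $\varphi$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\tilde O$ hides powers of logarithms.

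### 2.2. The class of models

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. Our only assumption is the basic one of [DMP].

**H1.** $U=f+g$, with $f$ and $g$ convex and bounded below. The function $f:\mathbb R^d\to\mathbb R$ has an $L_f$-Lipschitz gradient, and $g:\mathbb R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous.

By [DMP, Lemma 4] and its proof, $U$ has bounded sublevel sets and is bounded on some ball. So it has a minimiser $x^\star$, and by convexity $\{U\le U(x^\star)+d\}$ contains a ball of some radius $r>0$. Our bounds involve
$$\Lambda=\frac dr+|\nabla f(x^\star)|+\sqrt{dL_f},\qquad C_P=C_P(\pi),\qquad D_x^2=\int|y-x|^2\,\pi(dy).$$
These quantities are finite, and $C_P\le CD_x^2$ for every $x$ [Bo]. Two examples show their size.

1. If $\pi$ is uniform on a convex body between $\mathrm B(0,r)$ and $\mathrm B(0,R)$, then $\Lambda=d/r$ and $D_0\le R$.
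2. If $\pi$ has identity covariance, then $C_P\le C\log(2d)$ [K] and one may take $r=1/40$. Indeed, the standard bound $\pi(U)\le U(x^\star)+d$ gives mass at least $9/10$ to the convex set $\{U\le U(x^\star)+10d\}$. Any half-space that comes within $1/4$ of the mean has mass at least $e^{-1}-1/4>1/10$ [LV]. So this set contains a ball of radius $1/4$, which we contract by a factor $10$ towards $x^\star$.

### 2.3. The Moreau-Yosida unadjusted Langevin algorithm

For $\lambda>0$ let $g^\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$, with minimiser $\operatorname{prox}_g^\lambda(x)$. The function $g^\lambda$ is convex and increases to $g$ as $\lambda\downarrow0$. Its gradient $(x-\operatorname{prox}^\lambda_g(x))/\lambda$ is $\lambda^{-1}$-Lipschitz, and $\partial_\lambda g^\lambda=-|\nabla g^\lambda|^2/2$.

Set $U^\lambda=f+g^\lambda$, $\mathcal Z_\lambda=\int e^{-U^\lambda}$, $\mathcal Z=\int e^{-U}$ and $\pi^\lambda=e^{-U^\lambda}/\mathcal Z_\lambda$. MYULA is the chain
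$$X_{k+1}=X_k-\gamma\nabla U^\lambda(X_k)+\sqrt{2\gamma}\,Z_{k+1},$$
where the $Z_k$ are independent standard Gaussian vectors. Denote its kernel by $R_\gamma$. When $\gamma\le\lambda/(1+\lambda L_f)$, it converges in total variation to an invariant law $\pi^\lambda_\gamma$ with an exponential moment [DMP, Section 3.2].

## 3. Sharp bounds for MYULA

The error is governed by two dimensionless parameters,
$$a=\Lambda\sqrt\lambda,\qquad\theta=\gamma/\lambda .$$

### 3.1. The smoothing error

The quantitative smoothing bound in [DMP] requires $g$ to be Lipschitz. The following one does not.

**Proposition 1.** *Assume H1 and $a\le1/6$. Then $\pi^\lambda$ is well defined, $\nabla U^\lambda$ is $(2/\lambda)$-Lipschitz, and*
$$\pi^\lambda(|\nabla U^\lambda|)\le3\Lambda,\qquad\log(\mathcal Z_\lambda/\mathcal Z)\le121a,\qquad\|\pi^\lambda-\pi\|_{\rm TV}\le242a .$$

*Proof.* See Appendix A. ∎

### 3.2. Theoretical convergence analysis

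Our main result covers both warm and deterministic starts.

**Theorem 2.** *There are universal constants $c,C$ with the following property. Assume H1, let $\beta\ge1$, and put $\ell=\log\{e^2+\beta dC_P/(\gamma\theta a)\}$. Suppose that $a\le c$, that $\theta\le\ell^{-C}$, and that either*

*(i) $\mu\le\beta\pi$ and $n\gamma\ge C\ell\,C_P$, or*

*(ii) $\mu=\delta_x$ and $n\gamma\ge C\ell D_x^2$.*

*Then*
$$\|\mu R_\gamma^n-\pi^\lambda\|_{\rm TV}\le C\min\{a,\ \ell^C\theta\sqrt a\}+\ell^C\theta^2\sqrt a,\tag{1}$$
$$\|\mu R_\gamma^n-\pi\|_{\rm TV}\le Ca+\ell^C\theta^2\sqrt a.\tag{2}$$

*Proof.* See Appendix B. ∎

Both terms in (2) are necessary. Let $\mathcal G_d$ be the set of models satisfying H1 with $f=0$, $g\ge0$, $g=0$ on $\mathrm B(0,1)$ and $C_P\le C_0$, where $C_0$ is a large universal constant. For these models we take $r=1$, so that $\Lambda=d$.

**Theorem 3.** *For all $d\ge2$ and $0<\gamma\le\lambda$, with $a=d\sqrt\lambda$,*
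$$\sup_{\mathcal G_d}\|\pi^\lambda_\gamma-\pi\|_{\rm TV}\ge c\min\{1,\ a+\theta^2\sqrt a\}.$$

*Proof.* See Appendix C. ∎

### 3.3. Selection of $\lambda$ and $\gamma$

**Corollary 4.** *Assume H1, let $\varepsilon\in(0,1)$ and $\beta\ge 1$, and put $\ell_\varepsilon=\log\{(e^2+\beta d\Lambda^2C_P)/\varepsilon\}$. Let $S=C_P$ if $\mu\le\beta\pi$, and $S=D_x^2$ if $\mu=\delta_x$. The following hold for suitable universal constants $c,\kappa,C$.*

*a) Take $\lambda=c\varepsilon^2\Lambda^{-2}$ and $\gamma=\lambda\varepsilon^{1/4}\ell_\varepsilon^{-\kappa}$. Then $\|\mu R^n_\gamma-\pi\|_{\rm TV}\le\varepsilon$ for all*
$$n\ge\ell_\varepsilon^C\,S\Lambda^2\varepsilon^{-9/4}.$$

*b) Let $d\ge2$, $\varepsilon\le c$ and $\gamma\le\lambda$. Suppose that $\|\mu R^n_\gamma-\pi\|_{\rm TV}\le\varepsilon$ for all models in $\mathcal G_d$, all $\mu\le2\pi$ and all $n\ge N$. Then $N\ge c\,d^2\varepsilon^{-9/4}$.*

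*c) Take $\lambda=c\Lambda^{-2}$, $\gamma=\lambda\varepsilon\ell_\varepsilon^{-\kappa}$ and $n\ge\ell_\varepsilon^CS\Lambda^2\varepsilon^{-1}$. Accept the last iterate with probability $e^{g^\lambda(X_n)-g(X_n)}$. Acceptance has probability at least $1/2$, and the law of the accepted point is within $\varepsilon$ of $\pi$.*

*Proof.* In a) and c) we have $\ell\le C\kappa\ell_\varepsilon$. Since $\ell_\varepsilon\ge2$, a large universal $\kappa$ makes $\ell^C\ell_\varepsilon^{-\kappa}$ as small as required. Then a) follows from (2).

In c), inequality (1) gives $\|\mu R_\gamma^n-\pi^\lambda\|_{\rm TV}\le\varepsilon/8$. Under $\pi^\lambda$ the acceptance probability is $\mathcal Z/\mathcal Z_\lambda\ge3/4$, and the accepted point has law $\pi$. Conditioning on acceptance therefore multiplies the distance by at most $3$.

For b), let $n\to\infty$. Theorem 3 gives $a\le C\varepsilon$ and $\theta^2\sqrt a\le C\varepsilon$, so
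$$\gamma=\theta a^2d^{-2}\le C\varepsilon^{1/2}a^{7/4}d^{-2}\le C\varepsilon^{9/4}d^{-2}.$$
Now let $\pi$ be uniform on $[-1,1]^d$ and $\mu=\pi(\cdot\mid x_1\ge0)$. In each coordinate the drift step is non-expansive and fixes $[-1,1]$. Hence $\mathbb E(X_{N,1}-X_{0,1})^2\le2N\gamma$ and $\mathbb P(X_{N,1}<-1/2)\le8N\gamma$. Since $\pi(x_1<-1/2)=1/4$, we obtain $N\gamma\ge1/64$ when $\varepsilon\le1/8$. ∎

Parts a) and b) show that the warm-start complexity of MYULA on $\mathcal G_d$ is $d^2\varepsilon^{-9/4}$ up to logarithms. Part c) is a rejection form of the importance weighting suggested in [DMP], and it requires evaluating $g$.

### 3.4. Connections to earlier work

For the uniform law on a convex body, Corollary 4 a) gives $\tilde O(d^2(R/r)^2\varepsilon^{-9/4})$ iterations from a point start, against $\tilde O(d^5(R/r)^4\varepsilon^{-6})$ in [BDMP]. That paper also contains the smoothing rate $d\sqrt\lambda/r$ for convex bodies and its sharpness for the cube. Estimates related to the first inequality of Proposition 1 appear in [EGT]. The bounds of [XZ2, XZ3] have a better dependence on $\varepsilon$ for a fixed Lipschitz $g$ and strongly convex $f$. This is consistent with Theorem 3, whose examples have no common Lipschitz constant.

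Projected and forward-backward Langevin schemes are analysed in [BEL, DMM, SR]. Samplers with rejection steps or stronger oracles can have a polylogarithmic dependence on $1/\varepsilon$; see for instance [LC]. Our optimality statement concerns MYULA only.

Several ideas in the proofs come from earlier work.

- Studying the bias through expansions and Poisson equations is classical [TT, MST]. For smooth potentials the first-order correction to the invariant density goes back at least to [BKK].
- Pedrotti and Whalley [PW] use a spectral corrector closely related to ours. They prove a first-order Wasserstein bound for strongly convex potentials without third derivatives.
- Xin and Zhang [XZ3] use Bochner's identity with the Hessian kept as a weight.
- The mechanism of Appendix C is analogous to transport by a position-dependent temperature [Bü].

The main new steps are the second-order cancellation in Lemmas 9 and 10 and the construction in Lemmas 12 and 13.

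## 4. Conclusion

Over all models satisfying H1, the worst-case total variation error of MYULA is $a+\theta^2\sqrt a$ up to logarithms. The resulting choice of parameters is $\lambda\approx\varepsilon^2/\Lambda^2$ and $\gamma\approx\varepsilon^{1/4}\lambda$.

The upper bound requires $\gamma/\lambda$ to be below a negative power of a logarithm, and its constants are not optimised. The hard example depends on $\lambda$, so a particular model may be much easier than the worst case. We do not claim that the factor $D_x^2$ for deterministic starts is optimal.

## References

[BEL] S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59, 2018.

[BDMP] N. Brosse, A. Durmus, É. Moulines, M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.

[BGL] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

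[BKK] G. Batrouni, G. Katz, A. Kronfeld, G. Lepage, B. Svetitsky, K. Wilson. Langevin simulations of lattice field theories. *Phys. Rev. D* 32, 1985.

[Bo] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

[Bü] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68, 1987.

[DMM] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.* 20, 2019.

[DMP] A. Durmus, É. Moulines, M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. arXiv:1612.07471.

[EGT] A. Eskenazis, A. Giannopoulos, N. Tziotziou. Functional perimeter and the dimensional Brunn-Minkowski inequality for log-concave measures. arXiv:2605.02747.

[FMTT] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

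[K] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[LC] L. Liu, S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

[LV] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[LZ] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[Ma] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.

[Mi] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.

[MST] J. Mattingly, A. Stuart, M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

[PW] F. Pedrotti, P. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

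[SR] A. Salim, P. Richtárik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. *NeurIPS*, 2020.

[St] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*. Princeton, 1970.

[TT] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.

[XZ1] Y. Xin, Z. Zhang. Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467.

[XZ2] Y. Xin, Z. Zhang. Poisson-corrector complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2609.12594.

[XZ3] Y. Xin, Z. Zhang. Near-linear accuracy bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2609.40193.

## Appendix A. Proof of Proposition 1

A convex function $V$ with $L$-Lipschitz gradient satisfies
$$V(x)\ge V(z)+\nabla V(z)\cdot(x-z)+|\nabla V(x)-\nabla V(z)|^2/(2L).\tag{3}$$
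We first need dimension-free moment bounds. The use of the Prékopa-Leindler inequality follows Maurey [Ma].

**Lemma 5.** *Let $V$ be convex with $L$-Lipschitz gradient $b$, and let $\nu\propto e^{-V}$ be a probability measure. If $\nu(|b|)\le a\sqrt L$ for some $a\le1/2$, then*
$$\nu(|b|^2)\le10aL,\qquad\nu(e^{|b|^2/(8L)})\le3.$$
*If $V$ is $C^2$, then also $\nu(\Delta V)\le10aL$ and $\nu(e^{\Delta V/(48L)})\le2$.*

*Proof.* Let $\mathsf S=\{|b|\le\sqrt L\}$, so that $\nu(\mathsf S)\ge1-a$, and let $F=(|b|-\sqrt L)_+^2/(4L)$. For $y\in\mathsf S$, two applications of (3) at $z=(x+y)/2$ give
$$V(x)+V(y)-2V(z)\ge|b(x)-b(y)|^2/(4L)\ge F(x).$$
The Prékopa-Leindler inequality yields $\nu(e^F)\nu(\mathsf S)\le1$. Thus $\nu(e^F)\le2$ and $\nu(F)\le2a$. The first two claims follow from $|b|^2\le2\sqrt L|b|+4LF$ and $|b|^2\le2L+8LF$.

Integration by parts gives $\nu(\Delta V)=\nu(|b|^2)$. With $t=1/(12L)$, the change of variables $x\mapsto x+tb(x)$ gives
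$$1=\int\det(I+t\nabla^2V)\,e^{V(x)-V(x+tb(x))}\,\nu(dx)\ge\nu\big(e^{\Delta V/(24L)-|b|^2/(8L)}\big).$$
The Cauchy-Schwarz inequality gives the last claim. ∎

*Proof of Proposition 1.* Fix $0<s\le\lambda$. Put $V=U^s$, $b=\nabla V$, $U^\star=U(x^\star)$ and $G=|\nabla f(x^\star)|$. Since $sL_f\le1$, the map $b$ is $(2/s)$-Lipschitz.

Let $x$ range over a sublevel set of $V$, and let $y=\operatorname{prox}^s_g(x)$. Then $f(x)$, $g(y)$, $|x-y|$ and $|\nabla f(x)|^2\le2L_f(f(x)-\inf f)$ are bounded. Hence so are $U(y)$, $y$ and $x$. Therefore $V$ grows at least linearly, and $\nu=\pi^s$ is well defined.

Integration by parts gives $\int b(x)\cdot(x-y)\,\nu(dx)=d$ for every $y$. By convexity, $\nu(V)\le\min V+d\le U^\star+d$. Since $-\nabla f(x^\star)\in\partial g(x^\star)$,
$$V(x)\ge U^\star-sG^2/2+\{f(x)-f(x^\star)-\nabla f(x^\star)\cdot(x-x^\star)\}.$$
As $sG^2\le1$, this gives $V\ge U^\star-1/2$. Combined with (3) for $f$, it also gives $\nu(|\nabla f-\nabla f(x^\star)|^2)\le3dL_f$, so $\nu(|\nabla f|^2)\le3\Lambda^2$.

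On some ball $\mathrm B(x_0,r)$ we have $V\le U\le U^\star+d$. Convexity implies
$$r|b(x)|\le b(x)\cdot(x-x_0)+U^\star+d-V(x).$$
Integrating gives $\nu(|b|)\le3d/r\le3\Lambda$. Lemma 5, with $L=2/s$ and with $3\Lambda\sqrt s$ in place of $a$, gives $\nu(|b|^2)\le60\Lambda/\sqrt s$. Hence $\pi^s(|\nabla g^s|^2)\le121\Lambda/\sqrt s$, and
$$\log(\mathcal Z_\lambda/\mathcal Z)=\frac12\int_0^\lambda\pi^s(|\nabla g^s|^2)\,ds\le121a .$$
Finally $\pi^\lambda\ge(\mathcal Z/\mathcal Z_\lambda)\pi$, so $\|\pi^\lambda-\pi\|_{\rm TV}\le2(1-\mathcal Z/\mathcal Z_\lambda)\le242a$. ∎

## Appendix B. Proof of Theorem 2

The theorem follows from a statement about any convex potential with Lipschitz gradient. In this statement and its proof, $a$ and $\theta$ have the meanings given below.

**Proposition 6.** *Let $V$ be convex with $L$-Lipschitz gradient, let $\nu\propto e^{-V}$ be a probability measure, and let $R$ be the unadjusted Langevin kernel with step $\gamma$. Set $\theta=\gamma L\le 1$. Let $0<a\le1/4$, $\beta\ge1$, $T\ge\max\{\gamma,C_P(\nu)\}$ and $p$ satisfy*
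$$\nu(|\nabla V|)\le a\sqrt L,\qquad p\ge C\log\frac{2\beta dT}{\gamma\theta a},\qquad\theta\le p^{-C}.$$
*Suppose that either $\mu\le\beta\nu$ and $n\gamma\ge CpT$, or $\mu=\delta_x$, $\nu(\mathrm B(x,\rho))\ge1/2$ and $n\gamma\ge Cp(T+\rho^2)$. Then*
$$\|\mu R^n-\nu\|_{\rm TV}\le C\,\Xi,\qquad\Xi=\min\{a,\ p^C\theta\sqrt a\}+p^C\theta^2\sqrt a .$$

### B.1. Preliminaries

Rescaling space, we assume $\gamma=1$ and $L=\theta$.

We also assume that $V$ is smooth, with bounded derivatives of every order at least two. Indeed, mollification preserves convexity and $L$, and approximates $V$ and $\nabla V$ uniformly. Thus $\nu$ and, for fixed $n$, $\mu R^n$ converge in total variation. The hypotheses persist with $a,\beta,T$ doubled and the mass $1/2$ replaced by $1/3$, which is all that we use. Test functions below are smooth with derivatives of polynomial growth. Since $\nu$ has exponential tails, all integrations by parts are valid.

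We write $X\lesssim Y$ for $X\le p^CY$. The condition on $p$ ensures that $p\ge12$ and that $1/a$, $1/\theta$, $\beta$ and $2T$ are at most $e^p$. Inner products are in $L^2(\nu)$. The norm $\|\cdot\|_q$ refers to $\nu$ or to the stationary process below.

Put $b=\nabla V$, $H=\nabla^2V$, $A=-\Delta+b\cdot\nabla$, $P_t=e^{-tA}$ and $K=I-P_1$. We use four standard facts:
$$\|\nabla^2F\|_2^2+\langle\nabla F,H\nabla F\rangle=\|AF\|_2^2,\qquad|\nabla P_tF|^2\le\frac{P_t(F^2)}{2t},\tag{4}$$
$$\|AP_tF\|_q\le\frac Ct\|F\|_q\quad(2\le q\le6),\qquad\|AP_tF\|_2\le\frac{\|KF\|_2}t\quad(t\le1).\tag{5}$$
These are Bochner's identity and the reverse Poincaré inequality [BGL], Stein's analyticity theorem for symmetric Markov semigroups [St, Chapter III], and a consequence of the spectral theorem.

**The corrector.** Let $m=\lceil1/\theta\rceil$ and define
$$\psi=\tfrac12|b|^2-\Delta V,\qquad\psi_s=\int_0^sP_t\psi\,dt,\qquad\bar\psi=\int_0^1(P_t-P_1)\psi\,dt,$$
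$$w=\sum_{j=0}^{m-1}P_j\bar\psi+\tfrac12P_m\psi=\bar\psi+\int_1^m(t-\lfloor t\rfloor)AP_t\psi\,dt+\tfrac12P_m\psi.\tag{6}$$
The second expression follows by integrating by parts on each unit interval. We will show that $(1+w)\nu$ is nearly invariant under $R$.

We have $Ab=\nabla\psi$ and $P_t\nabla F=\nabla P_tF+\int_0^tP_{t-r}(H\nabla P_rF)\,dr$. Hence
$$(I-P_s)b=\nabla\psi_s+\int_0^sP_{s-r}(H\nabla\psi_r)\,dr.\tag{7}$$

**The stationary diffusion.** Let $dY_t=-b(Y_t)dt+\sqrt2\,dW_t$ with $Y_0\sim\nu$. Its Jacobian flow $\mathcal J_{r,s}$ solves $\partial_s\mathcal J_{r,s}=-H(Y_s)\mathcal J_{r,s}$ with $\mathcal J_{r,r}=I$, and has operator norm at most $1$. Put
$$\delta_s=b(Y_s)-b(Y_0),\qquad M_s=\frac1{\sqrt2}\int_0^sH(Y_r)\,dW_r,$$
$$\mathcal E_s=\exp\Big(\frac1{\sqrt2}\int_0^s\delta_r\cdot dW_r-\frac14\int_0^s|\delta_r|^2dr\Big).$$
Apply Itô's formula to $b$ along $Y$ and along $(Y_{s-r})_{r\le s}$, and subtract. This gives the Lyons-Zheng decomposition $\delta_s=M_s-\hat M_s$ [LZ], where $\hat M_s$ is the analogue of $M_s$ for the reversed process.

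Call a function or random variable $X$ *small* if $\|X\|_q\lesssim\theta a^{1/q}$ for $2\le q\le6$. By Hölder's inequality, a product of two or three small factors has $L^2$ norm $\lesssim\theta^2\sqrt a$.

**Lemma 7.** *Uniformly in $0\le r\le s\le1$, the quantities $H$, $\psi$, $\nabla\psi_s$, $w$, $M_s$, $\delta_s$, $\mathcal J_{r,s}-I$ and $\mathcal E_s-1$ are small. Moreover,*
$$\|M_s\|_p+\|\delta_s\|_p\lesssim\theta,\qquad\|\mathcal E_s\|_p\le2,\qquad\|w\|_1\le Ca.$$

*Proof.* Let $X$ be $|b|^2/\theta$ or $\Delta V/\theta$. Lemma 5 gives $\|X\|_1\le10a$ and $\|X\|_p\le Cp$. By interpolation and $a^{-1/p}\le e$, we get $\|X\|_q\lesssim a^{1/q}$ for $1\le q\le p$.

Since $|H|^2\le\theta\Delta V$, both $H$ and $\psi$ have $L^q$ norm $\lesssim\theta a^{1/q}$ for $2\le q\le p$. The Burkholder-Davis-Gundy inequality, whose constant for vector martingales is at most $Cq$, gives the same bound for $M_s$, $\hat M_s$ and $\delta_s$.

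Smallness of $\nabla\psi_s$ follows from (4). Smallness of $w$ follows from (5), (6) and $\log m\lesssim1$. For the Jacobian, use $|\mathcal J_{r,s}-I|\le\int_r^s|H(Y_t)|dt$. Also $\|w\|_1\le(2m+1)\|\psi\|_1\le Ca$.

The exponential supermartingale inequality, together with the Cauchy-Schwarz and Jensen inequalities, gives
$$(\mathbb E\mathcal E_s^p)^2\le\mathbb E\exp\Big(p^2\int_0^1|\delta_r|^2dr\Big)\le\nu(e^{4p^2|b|^2})\le3,$$
because $32p^2\theta\le1$. Novikov's condition holds by the same estimate. Finally, $d\mathcal E_r=\mathcal E_r\delta_r\cdot dW_r/\sqrt2$. For $q\le 6$ and $1/q'=1/q-1/p$, this gives
$$\|\mathcal E_s-1\|_q\lesssim\sup_r\|\mathcal E_r\|_p\|\delta_r\|_{q'}\lesssim\theta a^{1/q}.\qquad∎$$

### B.2. Comparison with the diffusion

By Girsanov's theorem, weighting by $\mathcal E$ turns $Y$ into the Euler interpolation, whose drift is $-b(Y_0)$. Itô's formula for $P_{1-s}u$ along that interpolation gives
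$$(R-P_1)u=\int_0^1\mathcal D_sP_{1-s}u\,ds,\qquad\mathcal D_sF(x)=\mathbb E[\mathcal E_s\,\delta_s\cdot\nabla F(Y_s)\mid Y_0=x].\tag{8}$$

Given $F$, write $J=\nabla F$ and $\mathcal N=\|AF\|_2$. For $r,t\in[0,1]$, Bochner's identity gives
$$\|\nabla J\|_2\le\mathcal N,\qquad\|J(Y_t)-J(Y_r)\|_2\le\sqrt2\,\mathcal N,\qquad\|H(Y_r)J(Y_t)\|_2\le3\sqrt\theta\,\mathcal N.\tag{9}$$
The second bound uses $I-P_{|t-r|}\le A$. The third follows from the second and $H^2\le\theta H$.

Itô's isometry in both directions of time now shows that $G_s=M_s\cdot J(Y_0)-\hat M_s\cdot J(Y_s)$ satisfies
$$\delta_s\cdot J(Y_s)=G_s+M_s\cdot\{J(Y_s)-J(Y_0)\},\qquad\|G_s\|_2\le C\sqrt\theta\,\mathcal N.\tag{10}$$

**Lemma 8.** *If $|u|\le e^p$, then $\|(R-P_1)u\|_2\le(\|Ku\|_2+e^{-9p})/8$.*

*Proof.* Take $F=P_{1-s}u$ and $X=\mathcal E_s\delta_s\cdot J(Y_s)$. By (4) and Lemma 7,
$$\|\mathcal D_sF\|_2\le\|X\|_2\le\|X\|_4\lesssim\theta e^p(1-s)^{-1/2}.\tag{11}$$
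So the range $s>1-e^{-20p}$ contributes $\lesssim\theta e^{-9p}$ to (8).

For the other values of $s$, put $\Gamma=\sqrt\theta(\mathcal N+e^{-9p})$ and $1/q=1/2+2/p$. Then (10) and Hölder's inequality give $\|X\|_q\lesssim\Gamma$, while (11) gives $\|X\|_4\lesssim e^{20p}\Gamma$. In the interpolation of $L^2$ between $L^q$ and $L^4$, the exponent on the $L^4$ norm is at most $8/p$. Hence $\|X\|_2\lesssim\Gamma$.

By (5), $\mathcal N\le\|Ku\|_2/(1-s)$. Integrating in $s$ gives
$$\|(R-P_1)u\|_2\lesssim\sqrt\theta\,(\|Ku\|_2+e^{-9p}).$$
The claim follows from $\theta\le p^{-C}$. ∎

### B.3. The second-order cancellation

Fix $F$, and write $X\approx X'$ if $|X-X'|\lesssim\theta^2\sqrt a\,\mathcal N$. We repeatedly use the following rule: the expectation of two or three small factors times a factor of $L^2$ norm $\lesssim\mathcal N$ is $\approx0$.

Define $\mathcal B(\chi,\eta)=\langle\chi,J\cdot\nabla\eta\rangle$. The rule does not apply to this form, because $J$ itself is not controlled by $\mathcal N$. The next lemma uses its near antisymmetry instead.

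**Lemma 9.** *Uniformly in $t,r\ge0$, we have $\mathcal B(P_t\psi,P_r\psi)\approx0$ and $\langle\nabla P_t\psi,HJ\rangle\approx0$. If $t\ge r$, then also $t\,\mathcal B(AP_t\psi,P_r\psi)\approx0$.*

*Proof.* Integration by parts gives two identities, the second of Rellich type:
$$\mathcal B(\chi,\eta)+\mathcal B(\eta,\chi)=\langle\chi\eta,AF\rangle,\tag{12}$$
$$\mathcal B(A\chi,\eta)+\mathcal B(A\eta,\chi)=2\langle\nabla\chi,\nabla^2F\,\nabla\eta\rangle+\langle\nabla\chi\cdot\nabla\eta,AF\rangle.\tag{13}$$
Let $j\in\{0,1\}$, $t\ge r>0$, $\chi=A^jP_t\psi$ and $\eta=P_r\psi$. Put $\Phi_j(t,r)=\mathcal B(\eta,\chi)$ and $\Gamma=\mathcal N\|\psi\|_4^2$, so that $\Gamma\approx0$. By (12),
$$(\partial_t-\partial_r)\Phi_j=\mathcal B(A\chi,\eta)+\mathcal B(A\eta,\chi)-\langle\eta A\chi,AF\rangle .$$
Using (13), (4) and (5), we obtain
$$|(\partial_t-\partial_r)\Phi_j|\le\mathcal N\big(3\|\nabla\chi\|_4\|\nabla\eta\|_4+\|\eta\|_4\|A\chi\|_4\big)\le C\Gamma t^{-j}\{(tr)^{-1/2}+t^{-1}\}.$$

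On the diagonal $t=r$, identity (12) gives $\Phi_0=\langle\eta^2,AF\rangle/2$ and $\Phi_1=\langle\eta A\eta,AF\rangle-\mathcal B(A\eta,\eta)$. The last term is evaluated by (13) with both functions equal to $\eta$. Hence $|\Phi_j(t,t)|\le C\Gamma t^{-j}$.

Integrate along the segment from $(\frac{t+r}2,\frac{t+r}2)$ to $(t,r)$. Its first coordinate is at least $t/2$, so $|\Phi_j(t,r)|\le C\Gamma t^{-j}$. By (12), the same bound holds with the arguments of $\mathcal B$ exchanged. The case $r=0$ follows by continuity. This proves the first and third claims.

For the second claim, $b\cdot HJ-\operatorname{div}(HJ)=J\cdot\nabla\psi-\operatorname{tr}(H\nabla J)$. Therefore
$$\langle\nabla P_t\psi,HJ\rangle=\mathcal B(P_t\psi,\psi)-\langle P_t\psi,\operatorname{tr}(H\nabla J)\rangle\approx0.\qquad∎$$

**Lemma 10.** *Uniformly in $s\in[0,1]$, we have $\langle1+w,\mathcal D_sF\rangle\approx\langle\psi,(I-P_s)F\rangle$.*

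*Proof.* Let $X=\delta_s\cdot J(Y_s)$. The left-hand side equals
$$\mathbb EX+\mathbb E[(\mathcal E_s-1)X]+\mathbb E[w(Y_0)X]+\mathbb E[w(Y_0)(\mathcal E_s-1)X].$$

*First term.* By reversibility and (7),
$$\mathbb EX=\langle(I-P_s)b,J\rangle=\langle\nabla\psi_s,\nabla F\rangle+\int_0^s\langle H\nabla\psi_r,P_{s-r}J\rangle\,dr.$$
Here $\langle\nabla\psi_s,\nabla F\rangle=\langle\psi,(I-P_s)F\rangle$. By (9), the integrand is $\approx\langle\nabla\psi_r,HJ\rangle$, which is $\approx0$ by Lemma 9.

*Second term.* Conditionally on $Y_0$, let $\Psi(y)=(b(y)-b(Y_0))\cdot J(y)$. Computing the covariation of the martingales $\mathcal E_r$ and $P_{s-r}\Psi(Y_r)$ gives
$$\mathbb E[(\mathcal E_s-1)X]=\int_0^s\mathbb E\big[\mathcal E_r\,(\mathcal J_{r,s}\delta_r)\cdot\{(HJ)(Y_s)+\nabla J(Y_s)\delta_s\}\big]dr .$$
By Lemma 7 and (9), the integrand is
$$\approx\mathbb E[\delta_r\cdot(HJ)(Y_s)]=\langle(P_{s-r}-P_s)b,HJ\rangle.$$
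By (7) this is $\approx\langle\nabla\psi_s-\nabla\psi_{s-r},HJ\rangle$, which is $\approx0$ by Lemma 9.

*Third term.* By (9) we may replace $J(Y_s)$ with $J(Y_0)$. Then (7) gives
$$\mathbb E[w(Y_0)X]\approx-\mathcal B(w,\psi_s)-\int_0^s\mathbb E\big[w(Y_0)\,\nabla\psi_r(Y_{s-r})\cdot H(Y_{s-r})J(Y_0)\big]dr .$$
The integral is $\approx0$ by (9). Also $\mathcal B(w,\psi_s)\approx0$, by the second expression in (6), Lemma 9 and $\log m\lesssim1$.

*Fourth term.* This is $\approx0$ by (10) and Lemma 7. ∎

### B.4. Proof of Proposition 6

It suffices to test against $\varphi\in C_c^\infty$ with $|\varphi|\le1$.

*Step 1: $\|\nu R^n-\nu\|_{\rm TV}\le C\Xi$ for $n\le e^p$.* Let $u=\sum_{k<n}R^k\varphi$ and $h=\varphi-R^n\varphi$. Then $Ku=h+(R-P_1)u$ and $|h|\le2$, so Lemma 8 gives $\|Ku\|_2\le3$.

Pair this identity with $1+w$ and use (8). For $s\le1-e^{-20p}$, apply Lemma 10 to $F=P_{1-s}u$, for which $\mathcal N\le3/(1-s)$. On the remaining interval, both sides of Lemma 10 integrate to $\lesssim e^{-9p}$, by (11) and $|u|\le e^p$. Since $\int_0^1(I-P_s)P_{1-s}\psi\,ds=\bar\psi$, we obtain
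$$|\langle w,Ku\rangle-\langle1+w,h\rangle-\langle\bar\psi,u\rangle|\lesssim\theta^2\sqrt a.$$

We have $\bar\psi=K\mathsf k(A)\psi$, where $\mathsf k(q)=1/q-1/(e^q-1)$ satisfies $|\mathsf k(q)-1/2|\le q/12$. By (6), $Kw-\bar\psi=KP_m(1/2-\mathsf k(A))\psi$. The spectral theorem gives
$$|\langle w,Ku\rangle-\langle\bar\psi,u\rangle|\le3\|\psi\|_2/m\lesssim\theta^2\sqrt a.$$
Hence $|\nu(h)|\le2\|w\|_1+p^C\theta^2\sqrt a$. This is at most $C\Xi$, by Lemma 7 and $\|w\|_1\le\|w\|_2$.

*Step 2: the same bound for all $n$.* The map $x\mapsto x-b(x)$ is non-expansive. Hence [FMTT, Theorem 22] bounds the Rényi divergence of any order $q\ge1$:
$$\mathrm D_q(\delta_xR^k\,\|\,\delta_yR^k)\le q|x-y|^2/(4k).\tag{14}$$
By Pinsker's inequality, $\|\delta_xR^k-\delta_yR^k\|_{\rm TV}\le|x-y|/\sqrt{2k}$.

Let $\hat\nu$ be the invariant law of $R$, and let $x_V$ minimise $V$. Stationarity of $|x-x_V|^2$ and the inequality $|b|^2\le b\cdot(x-x_V)$ give
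$$\int b(x)\cdot(x-x_V)\,\hat\nu(dx)\le2d.\tag{15}$$
Thus $V-\min V$ has mean at most $2d$ under both $\nu$ and $\hat\nu$.

Let $x_0$ be the mean of $\nu$, $\rho_0=\sqrt{10dT}$ and $\mathsf B=\mathrm B(x_0,\rho_0)$, so that $\nu(\mathsf B)\ge9/10$. Given $x$, put $t=V(x)-\min V$ and $s=1/(2d+2t)$. Convexity gives
$$\nu((1-s)\mathsf B+sx)\ge(1-s)^de^{-st}\nu(\mathsf B)\ge9/20.$$
So this ball meets $\mathsf B$, and $|x-x_0|\le4\rho_0(d+t)$. It follows that $\|\nu R^k-\hat\nu\|_{\rm TV}\le24\rho_0d/\sqrt{2k}$. For $k\ge\lfloor e^p\rfloor$ this is at most $\theta^2\sqrt a$, by the choice of $p$. Step 1 at $n=\lfloor e^p\rfloor$ and the triangle inequality now give
$$\sup_{n\ge0}\|\nu R^n-\nu\|_{\rm TV}\le C\Xi.\tag{16}$$

*Step 3: warm starts.* Let $v_k=R^k\varphi$ and $E_k=\langle v_k,Kv_k\rangle$. Write $v_{k+1}=P_1v_k+(R-P_1)v_k$. Using $0\le K\le I$ and Lemma 8,
$$\begin{aligned}E_{k+1}&\le E_k-\|Kv_k\|_2^2+2\|Kv_k\|_2\|(R-P_1)v_k\|_2+\|(R-P_1)v_k\|_2^2\\&\le E_k-\tfrac12\|Kv_k\|_2^2+e^{-18p}.\end{aligned}$$
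On centred functions $K\ge1/(2T)$, so $E_{k+1}\le(1-1/(4T))E_k+e^{-18p}$. Therefore
$$\operatorname{Var}_\nu v_k\le2TE_k\le e^{-14p}\qquad\text{for }k\ge64pT.\tag{17}$$
If $\mu\le\beta\nu$, then $|\mu(v_n)-\nu(v_n)|\le\beta e^{-7p}\le\Xi$. Together with (16), this proves the first case.

*Step 4: deterministic starts.* Let $k=\lceil p\rho^2\rceil$ and $\chi=|v_{n-k}-\nu(v_{n-k})|/2$, which takes values in $[0,1]$. By (16) and (17), $\nu(R^k\chi)\le C\Xi$. So $R^k\chi(y)\le C\Xi$ for some $y\in\mathrm B(x,\rho)$. Hölder's inequality and (14) with $q=p$ give
$$R^k\chi(x)\le\{e^{1/4}R^k\chi(y)\}^{1-1/p}\le C\Xi,$$
where we used $\Xi\ge e^{-3p}$. Hence $|v_n(x)-\nu(v_{n-k})|\le C\Xi$, and (16) completes the proof. ∎

*Proof of Theorem 2.* Take $V=U^\lambda$ and $L=2/\lambda$. For $\Lambda\sqrt\lambda\le c$, Proposition 1 gives $\pi\le2\pi^\lambda$ and $\|\pi^\lambda-\pi\|_{\rm TV}\le1/4$. In particular $\pi^\lambda(\mathrm B(x,2D_x))\ge1/2$.

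Two log-concave measures at this distance have comparable Cheeger constants [Mi, Theorem 5.5], and hence comparable Poincaré constants. Thus $C_P(\pi^\lambda)\le C\,C_P$. The Cramér-Rao inequality gives $C_P(\pi^\lambda)\ge1/L\ge\gamma$.

Apply Proposition 6 with $(a,\theta,\beta,T,p)$ equal to $(3\Lambda\sqrt\lambda,\,2\gamma/\lambda,\,2\beta,\,C\,C_P,\,C\ell)$. Since $\ell\ge2$, constants can be absorbed into powers of $\ell$, and we obtain (1). Adding the smoothing error gives (2). ∎

## Appendix C. Proof of Theorem 3

Throughout this appendix $f=0$, $\theta=\gamma/\lambda\le1$ and $a=d\sqrt\lambda$. The cube produces the term $a$, and a product of planar models produces the term $\theta^2\sqrt a$.

### C.1. The cube

**Lemma 11.** *If $\pi$ is uniform on $[-1,1]^d$, then $\|\pi_\gamma^\lambda-\pi\|_{\rm TV}\ge c\min\{1,a\}$.*

*Proof.* The coordinates are independent under $\pi^\lambda_\gamma$. Let $X$ be one of them, $D=(|X|-1)_+$ and $q=\mathbb P(D>0)$. Stationarity of $X^2$ gives $\mathbb E[D+D^2]\ge\lambda$.

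For a standard Gaussian variable $Z$ and $y\in\mathbb R$,
$$\mathbb E(y+\sqrt{2\gamma}Z)_+^2\le y_+^2+4\gamma\,\mathbb P(y+\sqrt{2\gamma}Z>0).$$
This is immediate for $y\ge0$. For $y<0$ it follows from $\mathbb E(Z-t)_+^2=\mathbb P(Z>t)-t\,\mathbb E(Z-t)_+$.

Apply this at both ends of the interval. Stationarity gives $\mathbb ED^2\le(1-\theta)^2\mathbb ED^2+4\gamma q$. Hence $\mathbb ED^2\le4\lambda q$ and $\mathbb ED\le2\sqrt\lambda\,q$, so $q\ge\sqrt\lambda/(2+4\sqrt\lambda)$. The mass outside the cube is $1-(1-q)^d\ge c\min\{1,a\}$. ∎

### C.2. A one-dimensional boundary layer

Fix a smooth convex function $v_0$ such that $v_0=0$ on $(-\infty,0]$, $v_0'(z)=z^2$ on $[1,2]$, and $v_0'$ is constant on $[3,\infty)$. Fix smooth, non-zero functions $\phi_1,\phi_2\ge0$, supported in $(1,3/2)$ and $(3/2,2)$ respectively. For $|\xi|\le1$ and $0<\tau\le1$, set
$$v_\xi=v_0+\xi_1\phi_1+\xi_2\phi_2,\qquad Q_\tau\omega(z)=\mathbb E\,\omega\big(z-\tau v_\xi'(z)+\sqrt{2\tau}Z\big).$$

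**Lemma 12.** *For $i=1,2$ there is a function $\omega_i(z;\xi)$, quadratic in $\tau$ with coefficients smooth in $(z,\xi)$, that vanishes for $z\ge2$, is affine for $z\le0$, and satisfies*
$$(Q_\tau-I)\omega_i=\tau\phi_i+O(\tau^4)\quad\text{uniformly in }z,\xi.\tag{18}$$
*Its slope $\sigma_i$ on $z\le0$ has the form*
$$\sigma_1=\sigma_1(\xi_1),\qquad\sigma_2=\bar\sigma(\xi_2)-\tau^2\,\Theta(\xi_1)\,q(\xi_2).\tag{19}$$
*Here $\Theta$ and $q$ are smooth and independent of $\tau$, with $\Theta(0)=0$, $\Theta'(0)>0$ and $q(0)>0$.*

*Proof.* Write $b=v_\xi'$. For smooth functions with bounded derivatives, Taylor's formula gives
$$Q_\tau=I+\tau\mathcal A_1+\tau^2\mathcal A_2+\tau^3\mathcal A_3+O(\tau^4).$$
Here $\mathcal A_1=\partial^2-b\partial$, and $\mathcal A_2,\mathcal A_3$ involve only derivatives of order at least two.

If $F$ is smooth and supported in $[0,2]$, then $\mathcal A_1\omega=F$ is solved by $\omega'=-e^{v_\xi}\int_z^\infty Fe^{-v_\xi}$ with $\omega(2)=0$. This solution vanishes for $z\ge2$ and is affine for $z\le0$. We can therefore solve in turn
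$$\mathcal A_1\omega^0=\phi_i,\qquad\mathcal A_1\omega^1=-\mathcal A_2\omega^0,\qquad\mathcal A_1\omega^2=-\mathcal A_2\omega^1-\mathcal A_3\omega^0.$$
Then $\omega_i=\omega^0+\tau\omega^1+\tau^2\omega^2$ satisfies (18).

To identify the slopes, we compute the invariant density to second order. The following identities are between Taylor coefficients in $\tau$. Seek $\varrho=e^{-W}$, with $W(0)=0$ and $W'=b+\tau y_1+\tau^2y_2$, whose primitive $\Gamma$ satisfies
$$\Gamma(z)=(e^{-\tau\partial^2}\Gamma)(z-\tau b(z))\pmod{\tau^4}.\tag{20}$$
Let $G_j$ be the $j$-th derivative at $t=0$ of $\exp\{W(z)+tb(z)-W(z+t)\}$. Expanding (20) turns it into
$$G_1-\frac\tau2(G_3-bG_2)+\frac{\tau^2}6(G_5-2bG_4+b^2G_3)=0\pmod{\tau^3}.$$
To the orders needed,
$$G_1=-\tau y_1-\tau^2y_2,\qquad G_2=-b'-\tau y_1',\qquad G_3=-b''+\tau(3b'y_1-y_1''),$$
$$G_4=3b'^2-b''',\qquad G_5=10b'b''-b''''.$$
Thus (20) holds with $y_1=(b''-bb')/2$ and
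$$y_2=\tfrac12(y_1''-3b'y_1-by_1')+\tfrac16(10b'b''-b''''+2bb'''-6bb'^2-b^2b'').$$
Write $\equiv$ for equality up to the derivative of a polynomial in $b,b',\dots$. Then
$$y_1\equiv0,\qquad y_2\equiv\tfrac12bb'^2-\tfrac23bb'^2=-\tfrac16bb'^2.\tag{21}$$

Differentiate (20), change variables by $z\mapsto z-\tau b(z)$, and use the symmetry of $\partial^2$. This gives $\int\varrho\,(Q_\tau-I)\omega=0\pmod{\tau^4}$ for compactly supported $\omega$. If instead $\omega$ is supported in $(-\infty,0)$ and is affine with slope $\sigma$ near $-\infty$, the same integral is $-\tau\sigma$, because $b=0$ and $\varrho=1$ there. Splitting $\omega_i$ into two such functions, we obtain
$$\sigma_i=-\int\phi_i\varrho\pmod{\tau^3}.$$

On the support of $\phi_1$, the density $\varrho$ does not depend on $\xi_2$. On the support of $\phi_2$, by (21), it depends on $\xi_1$ only through the factor $e^{\tau^2\Theta(\xi_1)}$, where
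$$\Theta(\xi_1)=\frac16\int_1^{3/2}\{v_\xi'(v_\xi'')^2-v_0'(v_0'')^2\}\,dz.$$
This proves (19), with $q(\xi_2)=\int\phi_2e^{-v_0-\xi_2\phi_2}$. Finally,
$$\Theta'(0)=\frac16\int(4z^2\phi_1'+4z^3\phi_1'')=\frac83\int z\phi_1>0.\qquad∎$$

### C.3. A planar model

By (19), the form $\sigma_1d\xi_1+\sigma_2d\xi_2$ fails to be closed at order $\tau^2$. We exploit this by letting $\xi$ run through many loops along the boundary of a disc.

**Lemma 13.** *For each $\lambda\le c$ there are a model in $\mathcal G_2$ and, for each $\gamma\le\lambda$, a function $|\Phi|\le C$ such that*
$$|\pi^\lambda_\gamma(\Phi)-\pi(\Phi)|\ge c\,\theta^2\lambda^{1/4}-C\lambda^{1/2}.$$

*Proof.* We use two small universal constants, first $\kappa$ and then $\tau_0$. Put $k=\lfloor(\tau_0/\lambda)^{1/4}\rfloor$, which we may assume to be at least $10$, and
$$\delta=k^{-2},\qquad\tau=\gamma k^4\in[\tau_0\theta/16,\ \tau_0\theta].$$
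Until the last line of the proof, constants do not depend on $\tau_0$.

*Step 1: the potential.* In polar coordinates $(\rho,\alpha)$, let $z=(\rho-1)/\delta$ and
$$\xi(\alpha)=\kappa(\cos k\alpha,\ \cos\alpha\sin k\alpha),\qquad V=v_{\xi(\alpha)}(z).$$
Outside $1\le z\le2$, the function $V$ coincides with a convex non-decreasing function of $\rho$. Inside this annulus, for small $\kappa$, its Hessian in the polar frame has radial entry at least $k^4$, tangential entry at least $k^2/4$, and mixed entry $O(\kappa k^3)$. So $V$ is convex. Also $|\nabla V|\le Ck^2$ and $|\nabla^2V|\le Ck^4\le1/(2\lambda)$.

Consequently $V^*-\lambda|\cdot|^2/2$ is convex, where $V^*$ is the Legendre transform. Its transform $g$ satisfies $g^\lambda=V$, and so $g\ge V\ge0$. On the unit disc $\nabla V=0$, so the proximal map is the identity there and $g=V=0$. Since $V\ge(\rho-2)_+$, the measure $\pi\propto e^{-g}$ has bounded second moment, and its density on the disc is a constant at least $c$. The model therefore belongs to $\mathcal G_2$.

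*Step 2: mass of thin annuli.* We claim that
$$\pi^\lambda_\gamma(j\le z\le j+1)\le C\delta\quad(j\in\mathbb Z),\qquad\pi_\gamma^\lambda(z\ge-5)\le C\delta.\tag{22}$$
Since $V\ge 0$ vanishes on the unit disc, convexity gives $|\nabla V|\le x\cdot\nabla V$. So $\pi_\gamma^\lambda(|\nabla V|)\le4$ by (15), and $\pi^\lambda_\gamma(z\ge2)\le4\delta$.

Let $X\sim\pi^\lambda_\gamma$, $\bar X=X-\gamma\nabla V(X)$, and $F(x)=(|x|-\rho_0)_+$ for some $\rho_0\ge 0$. By stationarity,
$$\mathbb E[F(\bar X+\sqrt{2\gamma}Z)-F(\bar X)]=\mathbb E[F(X)-F(\bar X)]\le4\gamma.$$
Given $\bar X$, the mean increment on the left is non-negative by convexity. It is at least $c\sqrt\gamma$ when $\rho_0-\sqrt\gamma\le|\bar X|\le\rho_0$. So every such annulus has probability at most $C\sqrt\gamma$. Since $\sqrt\gamma\le\delta$ and $|X-\bar X|\le C\delta$, this proves (22).

*Step 3: a test function.* Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ on $[1/2,\infty)$. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $u=u_0+u_1$ by
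$$u_0=\chi(\rho)\sin\alpha,\qquad u_1=\delta^2\zeta(z/k)\cos\alpha\sum_{i=1}^2\xi_i'(\alpha)\,\omega_i(z;\xi(\alpha)).$$
The derivatives of $u_0$ are bounded, and $|\nabla u_1|\le C/k$. In the polar frame, the radial entry of $\nabla^2u_1$ is $O(k)$ and the other entries are $O(1)$.

Let $\tilde u$ be obtained from $u$ by extending the affine part of each $\omega_i$ to all $z$. Then $u=\tilde u$ on the unit disc, $|\nabla^2\tilde u|\le C$ and $|\nabla^4\tilde u|\le Ck^2$. So $\Phi=\mathbf 1_{\rho\le1}\Delta u$ is bounded. We show that $h=(R_\gamma-I)u/\gamma$ satisfies
$$|h-\Phi|\le C\Big(\delta+\mathbf 1_{z\ge-5}+\frac{\tau^3k}{1+z^2}\Big).\tag{23}$$

Suppose first that $z<-5$. Then $h=\int_0^1\mathbb E\Delta u(x+\sqrt{2\gamma t}Z)\,dt$. Replacing $u$ by $\tilde u$ costs at most
$$Ck\,\mathbb P(\sqrt{2\tau}|Z|\ge|z|)\le Ck\tau^3z^{-6}.$$
The resulting integral is $\Delta\tilde u(x)+O(\gamma k^2)$, and $\gamma k^2\le\delta$.

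For $z\ge-5$, Taylor's formula and $\gamma|\nabla V|^2\le C$ give
$$(R_\gamma-I)u_0/\gamma=-\nabla V\cdot\nabla u_0+O(1)=-\cos\alpha\sum_i\xi_i'\phi_i(z)+O(1).\tag{24}$$
If $z>5$, the sum vanishes. The drift step changes $z$ by at most $C\tau\le1$, and $u_1=0$ where $z\ge2$. The Gaussian tail estimate above then gives $|(R_\gamma-I)u_1|/\gamma\le Ck\tau^3z^{-6}$.

If $|z|\le5$, write the step as $s_1e_1+s_2e_2$ in the polar frame at $x$. The variables $s_1,s_2$ are independent, and $|\mathbb Es_2|\le C\gamma k$. On the segment from $x+s_1e_1$ to $x+s_1e_1+s_2e_2$, the Hessian bounds give $|\partial_{e_2}^2u_1|\le C(1+ks_2^2)$. With $|\nabla u_1|\le C/k$, Taylor's formula in $s_2$ yields
$$R_\gamma u_1(x)=\mathbb Eu_1(x+s_1e_1)+O(\gamma).$$
The radial step sends $z$ to $z'=z-\tau v_\xi'(z)+\sqrt{2\tau}Z_1$. On $\{|z'|\le k\}$ the angle is unchanged and $\zeta=1$. Using the same formula on the complementary event costs at most
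$$C\delta^2k\,\mathbb E[|z'|\mathbf 1_{|z'|>k}]\le C\delta^2\,\mathbb E|z'-z|^2\le C\gamma.$$
Hence (18) gives
$$(R_\gamma-I)u_1/\gamma=\cos\alpha\sum_i\xi_i'\phi_i(z)+O(1+\tau^3k).$$
The leading term cancels that of (24), which proves (23).

*Step 4: the two expectations.* Since $u$ is bounded, $\pi^\lambda_\gamma(h)=0$. By (22) and (23),
$$|\pi_\gamma^\lambda(\Phi)|\le C(k^{-2}+\tau^3/k).$$
On the other hand, the divergence theorem gives
$$\int_{\rho\le1}\Delta u=\delta\oint\cos\alpha\,(\xi_1'\sigma_1+\xi_2'\sigma_2)\,d\alpha.$$
Insert (19). The expression $\xi_1'\sigma_1(\xi_1)+\xi_2'\bar\sigma(\xi_2)$ is the derivative of a bounded periodic function, so it contributes $O(1)$ to the angular integral. For the remaining part,
$$\oint\cos\alpha\;\xi_2'\,\Theta(\xi_1)q(\xi_2)\,d\alpha=\Theta'(0)q(0)\,\kappa^2k\oint\cos^2\alpha\cos^2k\alpha\,d\alpha+O(\kappa^3k+1).$$
The last integral is a positive constant independent of $k\ge2$. For small $\kappa$ we therefore have
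$$|\pi(\Phi)|\ge c\tau^2/k-Ck^{-2}.$$
Choosing $\tau_0$ small absorbs the term $C\tau^3/k$. Since $\tau\ge\tau_0\theta/16$ and $k$ is of order $\lambda^{-1/4}$, the lemma follows. ∎

*Proof of Theorem 3.* If $\lambda\ge c$ or $\theta^2\sqrt a\le Ca$, Lemma 11 suffices. Otherwise, since $a\ge\sqrt{d\lambda}$, the lower bound in Lemma 13 is at least $c\theta^2\lambda^{1/4}$.

Take the product of $d'=\lfloor d/2\rfloor$ copies of that model, with an additional uniform factor on $[-1,1]$ if $d$ is odd. The Poincaré inequality tensorises, so this model belongs to $\mathcal G_d$. Both $\pi$ and $\pi_\gamma^\lambda$ are product measures.

From each planar factor draw a Bernoulli variable with parameter $1/2+\Phi/(4\|\Phi\|_\infty)$. Under the two measures, their sum is binomial with $d'$ trials and parameters $s,s'\in[1/4,3/4]$, where $|s-s'|\ge c\theta^2\lambda^{1/4}$. Two such binomial laws are at total variation distance at least $c\min\{1,\sqrt{d'}|s-s'|\}$. Since $\sqrt d\,\lambda^{1/4}=\sqrt a$, we obtain
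$$\|\pi_\gamma^\lambda-\pi\|_{\rm TV}\ge c\min\{1,\theta^2\sqrt a\}.$$
Together with Lemma 11, this proves the theorem. ∎
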